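# A two-thirds law for free-lunch learning from non-degenerate polynomial associations under Gaussian drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear network whose $n$ weights have undergone isotropic Gaussian drift, relearning $k$ independent associations removes the drift from $k$ directions. This paper treats outputs that are polynomials of degrees $D_1,\dots,D_k$ in the weights, with exact targets and any relearning rule. For one association, the greatest possible gain is equivalent to order $\min(n,D_1^{2/3})$ directions. For $k\le n$ associations whose gradients satisfy a weak non-degeneracy condition, the order is $\min(n,\sum_i D_i^{2/3})$. Without that condition, and for fixed $k$ and $\eta>0$, the gain is $O(D^{1-3^{-k}+\eta})$ uniformly in $n$, where $D=\max_i D_i$.

*Key words and phrases.* Free-lunch learning, hypercontractivity, isotropy, polynomial network, random great circle.

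## 1. Introduction

Revising one part of a half-forgotten subject can bring back other parts. Hinton and Plaut (1987) produced this effect in simulated networks, and Stone and Jupp (2007) analysed it under the name *free-lunch learning* (FLL). Jupp and Stone (2008) computed its expected size in linear networks under isotropy conditions. Their formula shows that relearning $k$ associations removes a fraction $k/n$ of the error caused by isotropic drift of $n$ weights. They also pointed out that a linear network is too simple a model of a brain.

How much more can a nonlinear network recover? Some restriction is needed, because one exact real number can encode a whole weight vector. Even one continuous measurement determines a random vector accurately with high probability; see Kacewicz and Wasilkowski (1986) and Remark 5 of Krieg, Novak and Ullrich (2024). The restriction used here is on the degree of the outputs as polynomials in the weights.

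The aims of this paper are (i) to find the order of the largest possible amount of FLL for non-degenerate polynomial associations under Gaussian drift, (ii) to show that, for any fixed number of associations, this amount is sublinear in the degree even if they are degenerate.

The closest mathematical work concerns polynomial images of Gaussian and log-concave measures. Kane (2011) bounded the Gaussian area of polynomial level sets by restricting polynomials to random circles, a device used repeatedly below. Carbery and Wright (2001) and Kosov and Zhukova (2026) gave dimension-free upper bounds on the mass that such images can put on small sets. The estimate needed here goes in the other direction. It is a lower bound on the density at a typical value, in terms of the gradient at the point producing that value.

Section 2 sets up the model. Section 3 gives matching upper and lower bounds with exponent $2/3$. Section 4 removes the non-degeneracy condition at the cost of a larger exponent. Section 5 transfers the upper bounds from the weights to the associations that were not relearned.

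## 2. Free-lunch learning in polynomial networks

A network with weight vector $w\in\mathbb R^n$ sends an input $x$ to $f(w;x)$. At $w_0$ it reproduces two sets of associations, $A_1$ and $A_2$. Forgetting moves the weights to $w_1$. The network is then shown $A_2$, which consists of inputs $x_1,\dots,x_k$ and targets $f(w_0;x_i)$. A *relearning rule* is any measurable function $w_2$ of these data and $w_1$. Two assumptions are made throughout:

**(A1)** given $w_1$ and the inputs, $w_1-w_0\sim N(0,\sigma^2I_n)$;

**(A2)** $f(\cdot\,;x_i)$ is a non-constant polynomial of degree at most $D_i$.

If $w_0$ is spherical Gaussian and forgetting shrinks it and adds independent spherical Gaussian noise, then (A1) holds once $w_1$ is replaced by $\mathrm E[w_0\mid w_1]$. The inputs may be chosen using $w_1$, but not using the targets. Assumption (A2) covers deep linear networks and networks of any width with polynomial activations. No bound is placed on the coefficients.

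From now on, condition on $w_1$ and the inputs of $A_2$. Put $G=(w_0-w_1)/\sigma$ and $F_i(z)=f(w_1+\sigma z;x_i)$. Then $G$ is standard Gaussian and the targets are $F(G)$, where $F=(F_1,\dots,F_k)$. Define

$$
\nu(F)=\mathrm E\,\big\|\mathrm E[G\mid F(G)]\big\|^2
=\max_{w_2}\ \sigma^{-2}\,\mathrm E\big[\|w_1-w_0\|^2-\|w_2-w_0\|^2\big]. \tag{2.1}
$$

This is the number of directions' worth of drift that the best rule removes. It lies between $0$ and $n$.

To relate $\nu$ to the measure $\delta$ of Jupp and Stone (2008), let $A_1$ consist of $n_1$ linear associations. Suppose that their inputs are distributed as an isotropic vector $x$, independently of everything else. The greatest expected reduction in squared error on $A_1$ is then

$$
\mathrm E[\delta]=\frac{n_1\sigma^2\,\mathrm E\|x\|^2}{n}\,\nu(F).
$$

If $F$ is linear of rank $k$ then $\nu(F)=k$, in agreement with their Theorem 2(ii).

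## 3. Non-degenerate associations

The linear theory requires the inputs of $A_2$ to be linearly independent. In a nonlinear network the gradients play the part of the inputs. Let $R(z)$ be the $k\times k$ matrix of cosines of the angles between $\nabla F_1(z),\dots,\nabla F_k(z)$, and put

$$
\kappa(F)=-\mathrm E\log\det R(G)=-2\sum_{i=2}^k\mathrm E\log\sin\theta_i\ \in[0,\infty].
$$

Here $\theta_i$ is the angle between $\nabla F_i(G)$ and the span of the preceding gradients. Thus $\kappa$ depends only on directions, and it vanishes if $k=1$. Call $A_2$ *non-degenerate* if $\kappa(F)\le\sum_iD_i^{2/3}$. This allows $\sin\theta_i$ to be as small as $\exp(-D_i^{2/3}/2)$.

The next two theorems determine the order of the largest amount of FLL. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1) and (A2),*

$$
\nu(F)\le C\sum_{i=1}^kD_i^{2/3}+\kappa(F). \tag{3.1}
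$$

*In particular, every single polynomial of degree $D$ satisfies $\nu(F)\le CD^{2/3}$.*

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for every $n$, some polynomial $F:\mathbb R^n\to\mathbb R$ of degree at most $C_\varepsilon n^{3/2}$ has $\nu(F)\ge(1-\varepsilon)n$.*

**Corollary.** *Let $k\le n$. The supremum of $\nu(F)$ over non-degenerate associations of degrees at most $D_1,\dots,D_k$ lies between two absolute positive multiples of*

$$
\min\Big(n,\ \sum_{i=1}^kD_i^{2/3}\Big).
$$

The polynomial of Theorem 2 is realised by $f(w;x)=F((w-x)/\sigma)$ with input $x=w_1$. It uses exponentially many fixed units and exponentially accurate outputs. It marks the limit of what is possible, and no claim is made that gradient descent attains this limit.

Thus, under Gaussian drift, a single association can restore a fixed fraction of the whole weight vector, and the degree needed for this is of order $n^{3/2}$.

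## 4. Arbitrary associations

Nearly dependent outputs may hide information in their differences, or in nonlinear relations of high degree. Then $\kappa$ can be too large for (3.1) to be useful. Nevertheless, the growth in the degree remains sublinear.

**Theorem 3.** *For every $k\ge1$ and $\eta>0$ there is a constant $C_{k,\eta}$ such that, under (A1) and (A2) with all $D_i\le D$,*

$$
\nu(F)\le C_{k,\eta}\,D^{\,1-3^{-k}+\eta}. \tag{4.1}
$$

Thus, for every fixed $k$, the true exponent lies between $2/3$ and $1-3^{-k}$. Whether $\kappa(F)$ can be dropped from (3.1) when $k\ge2$ is not settled here.

## 5. The associations that are not relearned

Let $g(G)\in\mathbb R^{n_1}$ be the targets of $A_1$, and put

$$
\Gamma=\mathrm E[g(G)\mid F(G)]-\mathrm E[g(G)].
$$

Given the targets of $A_2$, the quantity $\|\Gamma\|^2$ is the greatest expected reduction in squared error on $A_1$, measured from the best prediction available without them.

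**Theorem 4.** *Assume (A1) and (A2), and let $\bar\nu$ be the right-hand side of either (3.1) or (4.1). If $g$ is continuously differentiable and its Jacobian matrix $\partial g$ has polynomial growth, then*

$$
(\mathrm E\|\Gamma\|)^2\le\frac{\pi^2}{4}\,\bar\nu\ \mathrm E\|\partial g(G)\|_{\rm op}^2,
\qquad
\mathrm E\|\Gamma\|^2\le\frac{\pi^2}{4}\,\bar\nu\ \sup_z\|\partial g(z)\|_{\rm op}^2 .
$$

## Appendix: Proofs of theorems

Write $\varphi_t$ for the $N(0,tI)$ density in the relevant dimension and $dS$ for surface measure. For a map $F$, put $J=\det(\partial F\,\partial F^*)^{1/2}$. Let $\tilde G$ be an independent copy of $G$, and let

$$
G_\theta=G\cos\theta+\tilde G\sin\theta .
$$

This process is stationary in $\theta$. Constants $C$ may change from line to line.

The hypercontractive inequality of Nelson (1973) will be used twice. If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$, then

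$$
\|\mathrm E[\psi(X)\mid X']\|_q\le\|\psi(X)\|_p
\quad\text{when } 1<p\le q,\ \ \rho^2\le\frac{p-1}{q-1}. \tag{A.1}
$$

Taking $p=1+\rho$ and applying Hölder's inequality gives

$$
P(X\in A,\ X'\in B)\le\{P(X\in A)P(X'\in B)\}^{1/(1+\rho)}. \tag{A.2}
$$

### Preliminary lemmas

The first lemma is a Crofton–Bézout bound. Its case $c=1$ corresponds to the surface area theorem of Kane (2011).

**Lemma 1.** *Let $Q:\mathbb R^N\to\mathbb R^c$ have polynomial components of degrees at most $e_1,\dots,e_c$. Let $S$ be the regular part of a level set of $Q$. Then, for all $a$ and $t>0$,*

$$
\int_S\varphi_t(x-a)\,dS(x)\le(2\pi t)^{-c/2}\prod_j e_j .
$$

*Proof.* It suffices to take $a=0$ and $t=1$. Let $M$ be an $N\times(c+1)$ standard Gaussian matrix. By Bézout's theorem, the map $\xi\mapsto Q(M\xi)$ on the unit sphere $S^c$ takes each value at no more than $2\prod e_j$ regular points.

Given $M\xi$, its Jacobian at $\xi$ is distributed as $J(M\xi)|\det M_c|$, where $M_c$ is a $c\times c$ standard Gaussian matrix. Also

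$$
|S^c|\,\mathrm E|\det M_c|
=\frac{2\pi^{(c+1)/2}}{\Gamma(\frac{c+1}2)}\cdot\frac{2^{c/2}\Gamma(\frac{c+1}2)}{\sqrt\pi}
=2(2\pi)^{c/2}.
$$

The area formula therefore gives

$$
\mathrm E[\psi(Q(G))J(G)]\le(2\pi)^{-c/2}\Big(\prod_j e_j\Big)\int\psi
$$

for every $\psi\ge0$. The coarea formula proves the claim for almost every level. The integral over the regular part is lower semicontinuous in the level, by the implicit function theorem, so the claim holds at every level. □

If $J\not\equiv0$ then $F(G)$ has a density $p$. In that case define

$$
\iota(F)=-\log\{p(F(G))\,J(G)\}.
$$

**Lemma 2.** *If $J\not\equiv0$, then $\iota(F)$ has integrable negative part and*

$$
\nu(F)\le2\,\mathrm E\,\iota(F)+2\sum_i\log D_i .
$$

*Proof.* For measurable $m:\mathbb R^k\to\mathbb R^n$, the coarea formula and Lemma 1 give

$$
\mathrm E\exp\{-\iota+m(F)^TG-\tfrac12\|m(F)\|^2\}
=\int p(y)\int_{F=y,\ J>0}\varphi_1(x-m(y))\,dS(x)\,dy\le\prod_i D_i .
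$$

The choice $m=0$ proves the first assertion. For the second, take $m(y)=\mathrm E[G\mid F=y]$ and use Jensen's inequality. □

**Lemma 3.** *(i) Let $T\not\equiv0$ be a trigonometric polynomial of degree at most $D$, and let $\theta$ be uniform on the circle. For $0<h\le1$ and $0<q<1$,*

$$
\mathrm E\Big(\log\max_{0\le\tau\le h}\frac{|T(\theta+\tau)|}{|T(\theta)|}\Big)^q\le C_q(Dh)^q .
$$

*(ii) Let $u=\log\|\omega\|$, where $\omega\not\equiv0$ is a vector of real polynomials of degree at most $d$. For $0<\eta<1$ and real $\theta$,*

$$
\mathrm E|u(G_\theta)-u(G)|\le C_\eta d\,|\theta|^{1-\eta}.
$$

*In particular, $\mathrm E|u(G)-\mathrm Eu(G)|\le Cd$.*

*(iii) If also $W$ is an independent standard Brownian motion in $\mathbb C^n=\mathbb R^{2n}$ and $t\le1$, then*

$$
\mathrm E\,(u(G+W_t)-u(G))_+\le C_\eta d\,t^{(1-\eta)/2}.
$$

*Proof.* (i) Reflecting roots in the unit circle shows that $|T(\theta)|$ is proportional to $|Q(e^{i\theta})|$, where $Q(z)=\prod_{j=1}^N(z-a_j)$, $N\le2D$ and $|a_j|\le1$. Put $z=e^{i\theta}$, $z'=e^{i(\theta+\tau)}$ and $\zeta=(1+h)z$. Then $|z'-\zeta|\le2h$. Since $\log|1+b|\le\operatorname{Re}b+|b|^2/2$,

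$$
\log\Big|\frac{Q(z')}{Q(z)}\Big|
\le\log\Big|\frac{Q(\zeta)}{Q(z)}\Big|
+2h^2\sum_j\frac1{|\zeta-a_j|^2}+2h|H(\zeta)|,
\qquad H(\zeta)=\sum_j\frac{\zeta}{\zeta-a_j}.
$$

The first term is non-negative and has mean $N\log(1+h)$. The second has mean $2h^2\sum_j\{(1+h)^2-|a_j|^2\}^{-1}\le Nh$.

The third term is handled by the classical Kolmogorov–Smirnov argument for conjugate functions. Outside the unit disc $\operatorname{Re}H\ge0$, so $\cos(\pi q/2)|H|^q\le\operatorname{Re}H^q$. The mean of the right-hand side is $H(\infty)^q=N^q$. Subadditivity and concavity of $x^q$ finish the proof.

(ii) The function $\theta\mapsto\|\omega(G_\theta)\|^2$ is a trigonometric polynomial of degree at most $2d$. Hence $u(G_\theta)$ is a constant plus at most $4d$ terms $\frac12\log|e^{i\theta}-a|$. If $|z'-z|\le h$ then

$$
\Big|\log\frac{|z'-a|}{|z-a|}\Big|
\le C_\eta h^{1-\eta}\big(|z-a|^{\eta-1}+|z'-a|^{\eta-1}\big).
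$$

The mean of $|z-a|^{\eta-1}$ over the circle is bounded uniformly in $a$. Stationarity gives the first bound, and $\theta=\pi/2$ gives the second.

(iii) The function $\zeta\mapsto u(G_\zeta)-d\operatorname{Im}\zeta$ is subharmonic and bounded above in the upper half-plane. It is therefore dominated by its Poisson integral. By (ii), for $0<\tau\le1$,

$$
\mathrm E\,(u(G_{i\tau})-u(G))_+
\le d\tau+C_\eta d\int_{\mathbb R}\frac{\tau|\theta|^{1-\eta}}{\theta^2+\tau^2}\,d\theta
\le C_\eta d\,\tau^{1-\eta}.
$$

Now $G+W_t=G^*\cosh\tau+iG^{**}\sinh\tau$, where $\sinh\tau=\sqrt t$ and $G^*,G^{**}$ are independent standard Gaussian vectors. The pair $(G,G^*)$ is distributed as $(G,G_\theta)$ with $\tan\theta=\sqrt t$. One more use of (ii) completes the proof. □

**Lemma 4.** *Let a real random variable $Y$ have conditional law $\mu$ and conditional density $p$, given some $\sigma$-field. Let $u$ be any random variable with $\mathrm E|u-\mathrm Eu|\le K$, where $K\ge1$. For $s\ge1$, put $m_s=\mu[Y-e^{u+s},Y+e^{u+s}]$. Then*

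$$
P\big(-\log p(Y)-u>6s,\ \ m_s>e^{-s}\big)\le CKe^{-s}.
$$

*Proof.* Put $j_0=\mathrm Eu+s$ and

$$
V=\sum_{j\in\mathbb Z}\frac{\mu[Y-e^j,Y+e^j]}{e^j\,p(Y)\,(1+|j-j_0|)^2}.
$$

Since $\int\mu[y-e^j,y+e^j]\,dy=2e^j$, we have $\mathrm EV\le8$. Take $j=\lceil u+s\rceil$. Outside an event of probability at most $CKe^{-s}$, both $V$ and $1+|j-j_0|$ are at most $e^s$. If also $m_s>e^{-s}$, then $p(Y)\ge e^{-j-4s}\ge e^{-u-6s}$. □

### Proof of Theorem 1

First let $k=1$ and $D=D_1$. Put $u=\log\|\nabla F(G)\|$, and let $\Phi$ be the distribution function of $F(G)$. The idea is that if $\iota$ is large, then a short move along the circle $G_\theta$ hardly changes $\Phi(F)$. Hypercontractivity makes this unlikely.

For $s\ge1$ and $0<h\le1$, Lemmas 3(ii) and 4 give

$$
\begin{aligned}
P(\iota>6s)\le{}&CDe^{-s}+P\big(|F(G_h)-F(G)|>e^{u+s}\big)\\
&+P\big(|\Phi(F(G_h))-\Phi(F(G))|\le e^{-s}\big).
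\end{aligned}\tag{A.3}
$$

Let $T(\theta)=\frac d{d\theta}F(G_\theta)$. Given $G$, we have $T(0)\sim N(0,e^{2u})$, so $P(|T(0)|>e^{u+s/2})\le e^{-s}$. Stationarity and Lemma 3(i), with $q=5/6$, give

$$
P\Big(\max_{[0,h]}|T|>e^{s/2}|T(0)|\Big)\le C(Dh/s)^{5/6}.
$$

Hence the second term on the right of (A.3) is at most $e^{-s}+C(Dh/s)^{5/6}$.

For the third term, divide $[0,1]$ into $N=\lfloor e^s\rfloor$ equal intervals. On the event in question, the uniform variables $\Phi(F(G))$ and $\Phi(F(G_h))$ lie in equal or adjacent intervals. By (A.2), this has probability at most

$$
3N^{1-2/(1+\cos h)}=3N^{-\tan^2(h/2)}\le6e^{-sh^2/4}.
$$

For $\lambda\ge1$, choose $s=\lambda D^{2/3}$ and $h=\lambda^{-1/4}D^{-1/3}$. Then $Dh/s=\lambda^{-5/4}$, $sh^2=\lambda^{1/2}$ and $De^{-s}\le C\lambda^{-3/2}$. Therefore

$$
P(\iota>6\lambda D^{2/3})\le C\lambda^{-25/24},
\qquad\text{and so}\qquad \mathrm E\,\iota\le CD^{2/3}. \tag{A.4}
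$$

For general $k$, assume that $\kappa(F)<\infty$, so that $J\not\equiv0$. We have $J=(\det R)^{1/2}\prod_i\|\nabla F_i\|$. Subadditivity of differential entropy gives

$$
\mathrm E\,\iota(F)\le\sum_i\mathrm E\,\iota(F_i)+\tfrac12\kappa(F).
$$

Now apply (A.4) and Lemma 2. □

### Proof of Theorem 2

The construction combines a random spherical code, as in Shannon (1959), with the rapid growth of Chebyshev polynomials at the ends of an interval, as used by Nisan and Szegedy (1994). Fix a small $\eta>0$, put $a=1-\eta$, and let $n$ be large. Constants may depend on $\eta$.

*Step 1: the code.* Put $\varrho(z)=(3-\|z\|^2/n)/(2\sqrt n)$. With $b=\|G\|/\sqrt n$,

$$
Z:=\|G\|\varrho(G)=1-\tfrac12(b-1)^2(b+2).
$$

Hence there is a constant $B$ such that $0\le n(1-Z)\le B$ with probability at least $1-\eta$.

Let $U$ be a coordinate of a uniform point on $S^{n-1}$, and put $\pi_n(x)=P(|U|>a(1+x/n))$. The density of $U$ is proportional to $(1-u^2)^{(n-3)/2}$. It follows that $e^{-Cn}\le\pi_n(0)\to0$, and that

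$$
\pi_n(x)/\pi_n(0)\to e^{-\gamma x},\qquad\gamma=a^2/(1-a^2),
$$

locally uniformly in $x$.

Choose $\lambda$ with $\exp(-\lambda e^{-\gamma B})<\eta$. Take $N=\lceil\lambda/\pi_n(0)\rceil$ independent uniform unit vectors $e_j$, and define the cubic polynomials $\xi_j=\varrho(G)\,e_j^TG/a$. These are independent given $G$. Uniformly on the event $0\le n(1-Z)\le B$, and for bounded $x$,

$$
N\,P(|\xi_j|>1+x/n\mid G)=\lambda e^{-\gamma\{x+n(1-Z)\}}+o(1).
$$

Choose an integer $M>\lambda/\eta$, and choose $0<\alpha<A$ with $\lambda(1-e^{-\gamma\alpha})<\eta$ and $\lambda e^{-\gamma A}<\eta$. For large $n$, the following event $\mathcal E$ has probability at least $1-5\eta$:

- $0<Z\le1$;
- the set $\mathcal J=\{j:|\xi_j|>1\}$ has between $1$ and $M$ elements;
- $1+\alpha/n\le|\xi_j|\le1+A/n$ for every $j\in\mathcal J$.

Fix vectors $e_j$ for which this probability, taken over $G$ alone, is still at least $1-5\eta$.

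*Step 2: the labels.* At most $(5N)^{2M}$ vectors in $\{0,\pm1,\pm2\}^N$ have between $1$ and $2M$ non-zero entries. Put $K=2(5N)^{2M}$. A uniform vector in $\{1,\dots,K\}^N$ is orthogonal to any one of them with probability at most $1/K$. So some $(c_1,\dots,c_N)$ is orthogonal to none. For this choice, all signed sums of at most $M$ of the $c_j$ are distinct.

*Step 3: the threshold polynomial.* We construct $Q$, of degree $O(n^{3/2})$, which is within $1/(4NK)$ of $0$ on $[-1,1]$ and of $\pm1$ on $\pm[1+\alpha/n,1+A/n]$.

Substitute $\xi=(1+A/n)\cos\theta$. The points $\xi=1$ and $\xi=1+\alpha/n$ correspond to angles asymptotic to $\sqrt{2A/n}$ and $\sqrt{2(A-\alpha)/n}$. The three sets therefore become sets of angles separated by more than $2h$, where $h=c/\sqrt n$ for a constant $c>0$. Let $\chi$ be an even periodic function, with $|\chi|\le1$, which takes the required values on their $h$-neighbourhoods.

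Let $T_L$ be the Chebyshev polynomial of degree $L$. The kernel $T_L(1+\cos\theta-\cos h)^2$ is at most $1$ for $h\le|\theta|\le\pi$, and at least $e^{Lh}/4$ for $|\theta|\le h/2$. After normalisation, its mass outside $[-h,h]$ is at most $8\pi e^{-Lh}/h$. Its convolution with $\chi$ is an even trigonometric polynomial of degree at most $2L$, and hence a polynomial $Q$ in $\xi$. Since $NK\le e^{Cn}$, some $L=O(n^{3/2})$ gives the required accuracy.

*Step 4: recovery.* Put $F=\sum_jc_jQ(\xi_j)$, which has degree at most $6L$. On $\mathcal E$, the integer nearest to $F$ is $\sum_{j\in\mathcal J}c_j\operatorname{sign}\xi_j$. This determines $\mathcal J$ and the signs. So there is a unit vector $e(F)$ such that $e(F)^TG\ge a\|G\|$ on $\mathcal E$. By the Cauchy–Schwarz inequality,

$$
\sqrt{\nu(F)}\ge\mathrm E[e(F)^TG]\ge a\,\mathrm E\|G\|-2\sqrt{5\eta n}.
$$

For small $\eta$, this proves the theorem for all $n\ge n_0(\varepsilon)$.

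For $n<n_0$, start from the polynomial in $n_0$ variables and keep the $n$ coordinates with the smallest mean residual variances. These total at most $\varepsilon n$. Revealing the other coordinates cannot increase this total on average, so they can be fixed at values which preserve the bound. □

### Proof of the Corollary

The upper bound follows from Theorem 1 and $\nu\le n$. For the lower bound, put $m_i=\max(1,\lfloor(D_i/C_{1/2})^{2/3}\rfloor)$. Choose $k$ disjoint non-empty blocks of coordinates, of sizes at most $m_i$ and total size $\min(n,\sum m_i)$. On each block use Theorem 2 with $\varepsilon=1/2$, or use the coordinate itself if the block has size one. The gradients are orthogonal, so $\kappa=0$. The blocks are independent, so their contributions to $\nu$ add. □

### Proof of Theorem 3

The outputs are revealed one at a time. The circle $G_\theta$ does not preserve the earlier outputs, so it is replaced by Brownian motion on their complex level set. A related use of holomorphic martingales occurs in Klartag (2018). Constants may now depend on $k$ and on the exponents chosen.

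*Step 1: removal of singularities.* Let $F^\varepsilon(z,z')=F(z)+\varepsilon z'$ on $\mathbb R^{n+k}$. Since $\nu(F)$ is the supremum of $\mathrm E[2G^Tm(F)-\|m(F)\|^2]$ over bounded continuous $m$, we have $\nu(F)\le\liminf_{\varepsilon\to0}\nu(F^\varepsilon)$. It suffices to treat $F^\varepsilon$ with constants independent of $\varepsilon$. Rename this map $F$ and its number of variables $n$.

Let $F^{(i)}=(F_1,\dots,F_i)$, with Jacobian $J_i$. Put $u_i=\log J_i$ and $\iota_i=\iota(F^{(i)})$, with $u_0=\iota_0=0$. By the Cauchy–Binet formula, $J_i$ is the norm of a polynomial vector of degree at most $kD$, and $J_i\ge\varepsilon^i$ on all of $\mathbb C^n$. So $u_i$ is smooth and plurisubharmonic, and every complex level set is smooth.

*Step 2: motion on a level set.* Fix $i$ and put $c=i-1$. Let $\Pi(z)$ be the orthogonal projection of $\mathbb C^n$ onto $\ker\partial F^{(c)}(z)$. As $\Pi$ is smooth and bounded, the equation

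$$
dz_\tau=\Pi(z_\tau)\,dW_\tau,\qquad z_0=G,
$$

has a global solution. Holomorphic functions of $z_\tau$ are local martingales, and $z_\tau$ stays on the complex level set $\Sigma$ of $F^{(c)}$ through $G$. Two further facts hold conditionally on $G$.

(a) *If $v$ is continuous, plurisubharmonic and of at most linear growth, then $v(z_\tau)$ is a submartingale and $\mathrm Ev(z_t)\le\mathrm Ev(G+W_t)$.*

Indeed, the Hessian of any Gaussian smoothing of $v$ has non-negative trace on every complex subspace. Using the range of $\Pi$ in Itô's formula gives the first claim. Using the range of $I-\Pi$ shows that $(v*\varphi_{t-\tau})(z_\tau)$ is a supermartingale, which gives the second.

(b) *The law of $z_t$ is bounded above by $(2\pi t)^c\varphi_t(z-G)\,dS(z)$ on $\Sigma$.*

This is a case of the heat kernel comparison of Cheng, Li and Yau (1984). For a direct proof, put $\psi_\tau=(2\pi\tau)^c\varphi_\tau$ on $\mathbb R^{2n}$. Differentiation gives $\frac12\operatorname{tr}(\Pi\nabla^2\psi_\tau)\le\partial_\tau\psi_\tau$. Hence $\mathrm E\psi_\tau(z_t-a)\le\psi_{t+\tau}(G-a)$. Integrate over $a\in\Sigma$ against a non-negative continuous function of compact support, let $\tau\to0$, and apply Fatou's lemma.

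*Step 3: the next output moves little.* Let $s\ge1$, $0<t\le1$ and $u=u_i-u_{i-1}$. For $l=i-1$ and $l=i$, the process $X_\tau=u_l(z_\tau)-u_l(G)$ is a submartingale starting at zero. The two submartingale maximal inequalities, fact (a) applied to $(u_l-u_l(G))_+$, and Lemma 3(iii) give, for any $0<\eta'<1$,

$$
P\Big(\max_{\tau\le t}|X_\tau|>s/4\Big)\le8\,\mathrm E(X_t)_+/s\le CD\,t^{(1-\eta')/2}/s.
$$

Since $\|\partial F_i\,\Pi\|=J_i/J_{i-1}$, the martingale $F_i(z_\tau)$ has total quadratic variation $2\int e^{2u(z_\tau)}d\tau$. Stop it when $u(z_\tau)$ exceeds $u(G)+s/2$, and use Chebyshev's inequality. This yields

$$
P\big(|F_i(z_t)-F_i(G)|>e^{u(G)+s}\big)\le CD\,t^{(1-\eta')/2}/s+2e^{-s}. \tag{A.5}
$$

*Step 4: its conditional quantile must move.* Let $\Phi$ be the conditional distribution function of $F_i(G)$ given $F^{(c)}(G)$. We claim that, for $r\ge0$,

$$
P\big(\iota_{i-1}\le r,\ |\Phi(\operatorname{Re}F_i(z_t))-\Phi(F_i(G))|\le e^{-s}\big)
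\le CD^{3k}t^{-k}e^{r/2-st/22}. \tag{A.6}
$$

Condition on $F^{(c)}(G)$. By the coarea formula, $G$ then has density $e^{\iota_{i-1}}\varphi_1$ on the real level set. Divide $[0,1]$ into $N=\lfloor e^s\rfloor$ equal intervals. Let $\mu_j$ be the conditional law of $G$, restricted to the event that $\iota_{i-1}\le r$ and $\Phi(F_i(G))$ lies in the $j$th interval. Its mass is at most $1/N$.

On $\mathbb R^n$, put $L_{j,\tau}=(\mu_j*\varphi_\tau)/\varphi_{1+\tau}$, and take its norms with respect to $\varphi_{1+\tau}$. We have

$$
\frac{\varphi_1(w)\varphi_\tau(x-w)}{\varphi_{1+\tau}(x)}=\varphi_{\tau/(1+\tau)}\Big(w-\frac x{1+\tau}\Big).
$$

Lemma 1 therefore gives $L_{j,t/4}\le\Lambda:=e^rD^kt^{-k}$. Apply (A.1) with $q=2$ and $p=1+(1+t/4)/(1+t/2)$. As $2/p-1=t/(8+3t)\ge t/11$,

$$
\sum_j\|L_{j,t/2}\|_2^2\le\sum_j\|L_{j,t/4}\|_p^2
\le N(\Lambda^{p-1}/N)^{2/p}\le\Lambda N^{-t/11}. \tag{A.7}
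$$

The set $\Sigma$ is defined by $2c$ real equations of degree at most $D$. Writing $\varphi_t=\varphi_{t/2}*\varphi_{t/2}$ and using Lemma 1 shows that, for every $\psi\ge0$ on $\mathbb R^n$,

$$
(2\pi t)^c\int_\Sigma(\psi*\varphi_{t/2})(\operatorname{Re}z)\,\varphi_t(\operatorname{Im}z)\,dS\le(2D^2)^k\int\psi. \tag{A.8}
$$

Define a measure on $\Sigma$ by $dm=(2\pi t)^c\varphi_{1+t}(\operatorname{Re}z)\varphi_t(\operatorname{Im}z)\,dS$. The Cauchy–Schwarz inequality gives $L_{j,t}^2\varphi_{1+t}\le(L_{j,t/2}^2\varphi_{1+t/2})*\varphi_{t/2}$. Hence (A.8) implies

$$
m(\Sigma)\le(2D^2)^k,\qquad
\int L_{j,t}(\operatorname{Re}z)^2\,dm\le(2D^2)^k\|L_{j,t/2}\|_2^2 .
$$

Each value of $z_t$ is compatible with at most three indices $j$ on the event in (A.6). By fact (b), the conditional probability of that event is at most

$$
3\int\max_jL_{j,t}\,dm
\le3\,m(\Sigma)^{1/2}\Big(\sum_j\int L_{j,t}^2\,dm\Big)^{1/2}
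\le3(2D^2)^k\Lambda^{1/2}N^{-t/22},
$$

where the last step uses (A.7). This proves (A.6).

*Step 5: induction.* The difference $\iota_i-\iota_{i-1}$ equals $-\log p(F_i(G))-u(G)$, where $p$ is the conditional density. Combining Lemma 4, Lemma 3(ii), (A.5) and (A.6) gives

$$
\begin{aligned}
P(\iota_i>r+6s)\le{}&P(\iota_{i-1}>r)+CD\,t^{(1-\eta')/2}/s\\
&+CDe^{-s}+CD^{3k}t^{-k}e^{r/2-st/22}.
\end{aligned}\tag{A.9}
$$

Put $\beta_i=(1-3^{-i})^{-1}$ and $\beta_0=\infty$. We show that, whenever $1<\beta<\beta_i$,

$$
P(\iota_i>s)\le CDs^{-\beta}\qquad(s\ge1). \tag{A.10}
$$

This is trivial for $i=0$. For $i\ge1$, the inequality $\beta<\beta_i$ allows a choice of $\alpha$ with

$$
\beta/\beta_{i-1}<\alpha<3-2\beta<1 .
$$

It suffices to bound $P(\iota_i>7s)$ for large $s$ with $D\le s^\beta$. In (A.9), take $r=s^\alpha$ and $t=22s^{\alpha-1}$.

The first term is at most $CDs^{-\beta}$, by the induction hypothesis with exponent $\beta/\alpha$. The second has the same bound when $\eta'$ is small, because $(3-\alpha)/2>\beta$. The last two decay faster than any power of $s$. This proves (A.10).

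Integration gives $\mathrm E\,\iota_k\le CD^{1/\beta}$. Take $\beta$ close to $\beta_k$ and apply Lemma 2. □

### Proof of Theorem 4

We use the rotation argument of Maurey and Pisier (see Pisier, 1986). The derivative $\dot G_\theta$ is standard Gaussian and independent of $G_\theta$, and $G=G_\theta\cos\theta-\dot G_\theta\sin\theta$. For $0<\theta<\pi/2$, put

$$
m_\theta=\mathrm E[\dot G_\theta\mid G_\theta,F(G)].
$$

Given $G_\theta$, the vector $F(G)$ is a polynomial function of $\dot G_\theta$ with the same degrees and the same cosine matrix $R(G)$. Applying Theorem 1 or Theorem 3 conditionally and then averaging gives $\mathrm E\|m_\theta\|^2\le\bar\nu$.

Since $G_{\pi/2}$ is independent of $G$,

$$
\Gamma=-\int_0^{\pi/2}\mathrm E\big[\partial g(G_\theta)\,m_\theta\mid F(G)\big]\,d\theta .
$$

The first bound follows by taking $L^1$ norms and using the Cauchy–Schwarz inequality. The second follows by taking $L^2$ norms. □
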